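# Sparsity Makes Zero-Inflated Gaussian Distributions Low-Rank and Learnable from Nearly Linearly Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-inflated Gaussian (ZIG) distributions were recently proposed as sampling laws for sparse estimation-of-distribution algorithms. A ZIG law in dimension $d$ has about $2d^2$ latent correlations, and these are hard to estimate when coordinates are rarely active. We ask how much of this structure a sparse law can express. Suppose that at most $s$ coordinates are active on average, and put $H=s\log(ed/s)$. We prove that every such law is within total variation distance $\varepsilon$ of a ZIG law of latent rank $O(H^2/\varepsilon^2)$, with no assumption on the spectrum or structure of its correlation matrix. The number of samples needed to learn the law is of order $\min\{dH^2/\varepsilon^4,\ d^2/\varepsilon^2\}$. Both statements are optimal up to a factor $\log(H/\varepsilon)$. For well-conditioned laws with bounded marginal parameters, the order $dH^2/\varepsilon^4$ is exact in its range. Under conditioning and moment assumptions, we also give a polynomial-time estimator that uses $d\cdot\mathrm{poly}(s,\log d,1/\varepsilon)$ samples. It succeeds even when most pairs of coordinates have never been active together.

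## 1 Introduction

An estimation-of-distribution algorithm (EDA) repeatedly fits a distribution to its best candidates and samples new ones. Faust, Nitzsche and Becker (2026) adapt this scheme to sparse search spaces with a ZIG law. Each coordinate has a Gaussian value and a thresholded Gaussian mask, and all $2d$ latents share one correlation matrix. They estimate this matrix pair by pair and observe larger errors for rarely active coordinates. They suggest that large problems may need additional structure, and they list low rank among the candidates.

The difficulty is real for individual correlations. If coordinates are activated independently with probability $s/d$, about $d^2/s^2$ samples pass before a given pair is active together once. An EDA, however, uses its model only to draw candidates. This suggests a different question: *how many latent factors can be seen in the candidates of a sparse ZIG law, and how many examples are needed to reproduce their distribution?*

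**Contributions.** Write $H=s\log(ed/s)$ and $r_*=\min\{d,H^2/\varepsilon^2\}$.

- We show that $O(r_*)$ latent factors always suffice for accuracy $\varepsilon$, and that $\Omega(r_*/\log(H/\varepsilon))$ can be necessary (Section 4).
- We determine the sample complexity as $dr_*/\varepsilon^2$, up to the same logarithm. The upper bound allows singular correlation matrices and data from outside the model (Section 5.1).
- We remove the logarithm for well-conditioned laws with bounded marginal parameters when $H^2/\varepsilon^2\le d$ (Section 5.2).
- We give a polynomial-time estimator with nearly linear sample size. It fits the pairwise moments of Faust et al. jointly (Section 5.3).

**Organization.** Section 2 discusses earlier work and Section 3 fixes the model. Sections 4 and 5 state the results, and Section 6 concludes. Appendices A–D contain the proofs.

## 2 Background and Related Work

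### 2.1 Learning partially observed Gaussians

Learning a dense Gaussian in total variation takes about $d^2/\varepsilon^2$ samples (see Ashtiani et al., 2020). Wu, Dimakis and Sanghavi (2019) obtain a bound quadratic in $d$ for well-conditioned rectified Gaussians with nonnegative biases, which excludes rare activations. Bhattacharyya et al. (2025) recover a self-censored Gaussian from $\tilde O(d^2\kappa^2/(\alpha\varepsilon^2))$ samples. Here $\kappa$ is the condition number, and every pair must be observed with probability at least $\alpha$. Their target is the latent Gaussian, so sparsity makes their bound worse. Our target is the observed law, for which sparsity helps. We know of no earlier subquadratic bound for sparse ZIG laws with unrestricted correlations, or for their masks alone.

Nearly linear sample bounds are known for probability matrices that are assumed to have low rank (Huang et al., 2016; Jain and Orlitsky, 2020). We make no rank assumption.

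### 2.2 Dimension reduction in Gaussian space

Random projections approximate a correlation matrix entrywise (Johnson and Lindenstrauss, 1984; Alon and Klartag, 2017). This does not control total variation: a nondegenerate Gaussian is at distance one from every Gaussian of lower rank.

We use the random map of Ghazi, Kamath and Raghavendra (2017). They preserve the noise stability of general $k$-valued functions, in dimension $\exp(\mathrm{poly}(k,1/\varepsilon))$. We need to preserve a mixed discrete and continuous law while remaining in the ZIG family. The use of hypercontractivity to measure a set on a random subspace follows Klartag and Regev (2011). A quadratic dependence on entropy also appears in the Fisher information bounds of Barnes, Han and Özgür (2020).

### 2.3 Estimation methods

Our general estimator is Yatracos' minimum-distance estimator (Devroye and Lugosi, 2001). The efficient estimator combines three known ideas: monotone moment updates (Kakade et al., 2011), Grothendieck's inequality for sparse data (Guédon and Vershynin, 2016), and Gaussian interpolation (Plackett, 1954).

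## 3 The Sparse Zero-Inflated Gaussian Model

Let $(V,M)\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is a possibly singular $2d\times2d$ correlation matrix. A ZIG law is the law of the vector with entries

$$X_i=(\mu_i+\sigma_iV_i)I_i,\qquad I_i=\mathbf 1\{M_i\ge\tau_i\},$$

where $\sigma_i>0$ and $\tau_i\in[-\infty,\infty]$. Following Faust et al., we require $\operatorname{corr}(V_i,M_i)=0$, which they call ICIN. The support is $S=\{i:I_i=1\}$, and the activation probabilities are $p_i=\mathbb E I_i$.

For $1\le s\le d$ we use three classes:

- $\mathcal Z(d,s)$ consists of all ZIG laws with $\sum_ip_i\le s$.
- $\mathcal Z_r(d,s)$ is the subclass with $\operatorname{rank}\Sigma\le r$.
- $\mathcal Z^\kappa(d,s)$ is the subclass with $\Sigma\succeq I/\kappa$, $|\mu_i|\le\kappa$ and $1/\kappa\le\sigma_i\le\kappa$.

Throughout,

$$L=\log(ed/s),\qquad H=sL,\qquad r_*=\min\{d,H^2/\varepsilon^2\}.$$

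Note that $H\ge\log(ed)$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $C_\kappa$ may depend on $\kappa$. We assume $d\ge d_0$ and $0<\varepsilon\le\varepsilon_0$ for suitable absolute constants $d_0,\varepsilon_0$.

## 4 Sparsity and Latent Rank

**Theorem 4.1.** *For every $P\in\mathcal Z(d,s)$ and every integer $r\ge2$, some $Q\in\mathcal Z_r(d,s)$ with the same activation probabilities satisfies*

$$\mathrm{TV}(P,Q)\le \frac{C\,s\log(ed/s)}{\sqrt r}.$$

The construction replaces $\Sigma$ by the empirical second-moment matrix of $r$ latent draws, and then restores the unit diagonal and ICIN. A typical support has probability at least $e^{-O(H)}$. Hypercontractivity shows that the replacement changes such a probability by a relative amount $O(H/\sqrt r)$. Appendix A extends this estimate to the active values.

**Theorem 4.2.** *If every law in $\mathcal Z(d,s)$ is within total variation distance $\varepsilon$ of $\mathcal Z_r(d,s)$, then*

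$$r\ge \frac{c\,r_*}{\log(H/\varepsilon)}.$$

For fixed $s$ and $\varepsilon$, about $\log^2d$ factors therefore describe the whole model. The proof is in Appendix C.

## 5 Estimation of the Sampling Law

For a class $\mathcal P$, let $n(\mathcal P,\varepsilon)$ be the least number of independent samples from which some estimator achieves $\mathbb E\,\mathrm{TV}(\hat P,P)\le\varepsilon$ for all $P\in\mathcal P$.

### 5.1 Sample complexity

**Theorem 5.1.** *We have*

$$c\,\frac{dr_*}{\varepsilon^2}\le n(\mathcal Z(d,s),\varepsilon)\le C\,\frac{dr_*}{\varepsilon^2}\log\frac H\varepsilon .$$

*The upper bound is attained by an estimator with values in $\mathcal Z_r(d,s)$ for some $r\le Cr_*$. Given samples from an arbitrary law $P$ on $\mathbb R^d$, this estimator satisfies*

$$\mathbb E\,\mathrm{TV}(\hat P,P)\le3\inf_{Q\in\mathcal Z(d,s)}\mathrm{TV}(P,Q)+\varepsilon .$$

The last statement is relevant to an EDA because selection usually takes the candidates out of the ZIG family. At fixed accuracy, the quadratic cost suggested by counting parameters sets in only near $s=\sqrt d/\log d$.

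### 5.2 The exact order for well-conditioned laws

**Theorem 5.2.** *If $\kappa\ge4$ and $\varepsilon\ge H/\sqrt d$, then*

$$c\,\frac{d\,s^2\log^2(ed/s)}{\varepsilon^4}\le n(\mathcal Z^\kappa(d,s),\varepsilon)\le C_\kappa\frac{d\,s^2\log^2(ed/s)}{\varepsilon^4}.$$

In this range the optimal error decays as $n^{-1/4}$, although the model is parametric. Halving the error makes four times as many factors visible, and each factor then needs four times as many samples.

Appendix B proves the upper bounds in Theorems 5.1 and 5.2. Appendix C proves the lower bounds, which hold even for learning the law of $S$ alone.

### 5.3 A polynomial-time estimator

Put $T=C_\kappa s\log(ed)/\varepsilon$, $\eta=T^{-A_1}$ and $\delta=T^{-A_2}$. The absolute constants $A_1,A_2$ are chosen in Appendix D.

1. **Marginals.** From a first batch, set to zero all coordinates with activation frequency below $\delta/d$. For the others, let $\hat p_i$ be $1-\delta$ times the frequency. Let $\hat\mu_i,\hat\sigma_i$ be the mean and standard deviation of the nonzero values.
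2. **Moments.** On the retained coordinates, put $Y=\big((I_i(X_i-\hat\mu_i)/\hat\sigma_i)_i,(I_i)_i\big)$. Let $\hat\Gamma$ be the average of $YY^\top\mathbf 1\{\|Y\|_1\le\delta^{-1/4}\}$ over a second batch. Let $\Gamma(\Sigma)=\mathbb E\,YY^\top$ under the ZIG law with the estimated marginals and correlation matrix $\Sigma$.
3. **Joint fit.** Let $\mathcal K$ be the convex set of ICIN correlation matrices with $\Sigma\succeq I/\kappa$. Starting from the identity, iterate
$$\Sigma\leftarrow\operatorname{Proj}_{\mathcal K}\big(\Sigma-\beta\,\omega\circ(\Gamma(\Sigma)-\hat\Gamma)\big).$$
The projection is in Frobenius norm and $\beta$ is a step size. The entrywise weights $\omega$ equal $1$, $\eta^2$ and $\eta^3$ on the mask–mask, value–mask and value–value blocks. Return a uniformly random iterate.

**Theorem 5.3.** *Let $P$ be a ZIG law with $\Sigma\succeq I/\kappa$ and $\mathbb E|S|^4\le s^4$. With $dT^C$ samples and $\mathrm{poly}(d,T)$ arithmetic operations, the procedure returns a ZIG law $\hat P$ with $\mathbb E\,\mathrm{TV}(\hat P,P)\le\varepsilon$.*

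Positive semidefiniteness is what transfers information from observed pairs to unobserved ones.

## 6 Conclusion

For sparse ZIG laws, restricting the latent rank to about $s^2\log^2(ed/s)/\varepsilon^2$ costs only $\varepsilon$ in total variation. Consequently the law can be learned long before its individual correlations can be estimated.

**Limitations.** A factor $\log(H/\varepsilon)$ remains between the rank bounds and in Theorem 5.1. The estimators of Theorems 5.1 and 5.2 are not efficient, and the exponent in Theorem 5.3 is large. The savings require $d\gg H^2/\varepsilon^2$, so they do not apply to the 90-parameter controller of Faust et al. We analyze one fit to independent samples and make no claim about convergence of an EDA.

**Future work.** It remains open whether the optimal sample size is attainable in polynomial time, and whether the remaining logarithm can be removed.

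## Appendix A: Low-Rank Approximation

### A.1 Notation and Gaussian estimates

Write $\gamma$ for standard Gaussian measure, $\varphi$ and $\bar\Phi$ for the normal density and upper tail, and $h(p)=p\log(e/p)$. By concavity, $\sum_ih(p_i)\le H$. In particular, the entropy of $S$ is at most $H$. The usual Mills ratio bounds give

$$(1+|\tau|)\varphi(\tau)\le C\,h(\bar\Phi(\tau)).\tag{1}$$

**Rotating a mask.** Let $M,M'$ be jointly standard normal with correlation $\cos\beta$. Plackett's identity gives

$$\Pr\big(\mathbf 1\{M\ge\tau\}\ne\mathbf 1\{M'\ge\tau\}\big)=\frac1\pi\int_0^\beta e^{-\tau^2/(1+\cos u)}du\le\beta\varphi(\tau).\tag{2}$$

**Rescaling the masks.** For $t>0$, put $p_i(t)=\bar\Phi(\tau_i/t)$. Then

$$\sum_ih(p_i(t))\le CHe^{CL|t-1|},\qquad\sum_i|p_i(t)-p_i|\le CH|t-1|e^{CL|t-1|}.\tag{3}$$

To see this, define $\tau_0>0$ by $\bar\Phi(\tau_0)=s/(ed)$, so that $\tau_0^2\le2L$. If $\tau_i<0$, then $p_i(t)\le2p_i$. Otherwise $\tau_i/t\ge\min(\tau_i,\tau_0)-\tau_0|t-1|$. Since $\varphi/\bar\Phi\le1+\tau_0$ below $\tau_0$, we get $p_i(t)\le(p_i+s/d)e^{CL|t-1|}$. Concavity gives the first bound. For $t\ge1/2$, the second follows by integrating $|p_i'(t)|\le Ch(p_i(t))$. For $t<1/2$, use $|p_i(t)-p_i|\le p_i$.

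**Hypercontractivity.** For standard Gaussian vectors $Z,Z_t$ with coordinatewise correlation $t\in[0,1]$, we have (O'Donnell, 2014)

$$\Pr(Z\in B,Z_t\in B')\le(\gamma(B)\gamma(B'))^{1/(1+t)}.\tag{4}$$

### A.2 Sketching one set

Let $r\ge16$. Let $G$ be an $m\times r$ standard Gaussian matrix, $\theta$ a uniform unit vector in $\mathbb R^r$, and $\xi\sim\mathcal N(0,I_m)$, all independent. For a set $B$ with $\alpha=\gamma(B)>0$ and for $0<\lambda\le1$, define

$$F=\Pr\big(\sqrt\lambda\,G\theta+\sqrt{1-\lambda}\,\xi\in B\mid G\big),\qquad F_2=\frac\lambda2\Big\langle\mathbb E[\mathbf 1_B(Z)(ZZ^\top-I)],\ \frac{GG^\top}r-I\Big\rangle .$$

**Lemma A.1.** *Suppose that $k\ge0$, $\ell\ge\max(2,k)$, and*

$$N(t):=\alpha^{-2}\Pr(Z\in B,Z_t\in B)\le(1-t^2)^{-k/2}e^{2\ell t}\qquad(0\le t<1).$$

*Put $u=\lambda\ell/\sqrt r$.*

*(a) If $\lambda=1$, then $\mathbb E|F-\alpha|\le C\alpha u$.*

*(b) If $k=0$, then $\mathbb E[F\log(F/\alpha)]\le C\alpha u^2$ and $\mathbb E|F-\alpha-F_2|\le C\alpha u^2$.*

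*Proof.* Expand $\mathbf 1_B=\sum_jf_j$ by Hermite degree. Then $N(t)=\sum_jc_jt^j$ with $c_j=\|f_j\|_2^2/\alpha^2$. The degree-$j$ Hermite component of $F$, as a function of $G$, is $F_j=\lambda^{j/2}\mathbb E_\theta f_j(G\theta)$. For $j=2$ this agrees with the definition above. If $\rho$ is the inner product of two independent copies of $\theta$, then

$$\mathbb EF_j^2=\alpha^2c_j\lambda^j\,\mathbb E\rho^j.$$

In particular, the odd components vanish.

We have $N(1/\ell)\le C$. Treating $t\le1/\ell$ and $t>1/\ell$ separately gives, for $q\in\{2,4\}$,

$$\sum_{j\ge q}c_jt^j\le C(\ell t)^q(1-t^2)^{-k/2}e^{2\ell t}.$$

The density of $\rho$ is at most $\sqrt r(1-\rho^2)^{(r-3)/2}$. If $k\le\sqrt r$, its product with $(1-\rho^2)^{-k/2}$ is at most $\sqrt r e^{-r\rho^2/4}$. Integrating with $t=\lambda|\rho|$ then gives

$$\sum_{j\ge q}\mathbb EF_j^2\le C\alpha^2u^qe^{Cu^2}.\tag{5}$$

For (a), if $u\le1$ then $k\le\sqrt r$ and (5) applies. If $u>1$, use $\mathbb E|F-\alpha|\le2\alpha$.

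For (b), Jensen's inequality and (5) give

$$\mathbb E[F\log(F/\alpha)]\le\alpha\log(\mathbb EF^2/\alpha^2)\le C\alpha u^2.$$

The last claim follows from (5) with $q=4$ when $u\le1$. When $u>1$, combine $\mathbb E|F-\alpha|\le2\alpha$ with $\mathbb EF_2^2=\alpha^2c_2\lambda^2/r\le C\alpha^2u^2$. ∎

### A.3 Sketching the whole law

Write $V_i=\langle a_i,Z\rangle$ and $M_i=\langle b_i,Z\rangle$, with unit vectors $a_i\perp b_i$ and $Z\sim\mathcal N(0,I_m)$. Then $X=x(Z)$ for a fixed map $x$. Let $A_S$ be the polyhedron on which the support is $S$. Let $\Pi_S$ be the projection onto $\operatorname{span}\{a_i:i\in S\}$, of rank $k_S\le|S|$.

**Lemma A.2.** *The conditional law of $x(G\theta)$ given $G$ has expected total variation distance at most $CH/\sqrt r$ from $P$.*

*Proof.* The observation is a function of $(S,v)$, where $v=\Pi_Sz$. Put

$$\alpha_S(v)=\Pr(Z\in A_S\mid\Pi_SZ=v),\qquad\ell(S,v)=\big\lceil2+k_S+|v|^2+\log(1/\alpha_S(v))\big\rceil .$$

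Consider a set $B=A_S\cap\{\Pi_Sz\in E\}$ such that $\ell(S,\cdot)$ has a constant value $\ell$ on $E$. The density of $(\Pi_SZ,\Pi_SZ_t)$ with respect to $\gamma\otimes\gamma$ is

$$(1-t^2)^{-k_S/2}\exp\frac{2t\langle v,v'\rangle-t^2(|v|^2+|v'|^2)}{2(1-t^2)}\le(1-t^2)^{-k_S/2}e^{t(|v|^2+|v'|^2)/2}.$$

Applying (4) in the orthogonal directions gives

$$\Pr(Z,Z_t\in B)\le(1-t^2)^{-k_S/2}\Big(\int_E\alpha_S(v)^{1-t}e^{t|v|^2/2}d\gamma\Big)^2\le(1-t^2)^{-k_S/2}e^{2\ell t}\gamma(B)^2.$$

Thus Lemma A.1(a) applies to $B$ whenever $\gamma(B)>0$. Null sets have conditional probability zero almost surely.

Sum over a countable partition into such sets, and refine along a fixed sequence of partitions generating the Borel sets of $(S,v)$. By monotone convergence, the expected distance is at most $C\,\mathbb E\ell(S,\Pi_SZ)/\sqrt r$.

It remains to bound this expectation. Concavity gives

$$\int\alpha_S\log(1/\alpha_S)\,d\gamma\le\gamma(A_S)\log(1/\gamma(A_S)).$$

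For fixed $S$ we have $\mathbb Ee^{|\Pi_SZ|^2/4}=2^{k_S/2}$, so Jensen's inequality gives

$$\mathbb E\big[|\Pi_SZ|^2\mid A_S\big]\le4\log\big(2^{k_S/2}/\gamma(A_S)\big).$$

Both $\mathbb E|S|$ and the entropy of $S$ are at most $H$. Hence $\mathbb E\ell\le CH$. ∎

### A.4 Dilating the values

The vector $G\theta$ is not Gaussian given $G$. Making it Gaussian introduces a random radius, whose effect we now bound.

**Lemma A.3.** *Multiplying all $\sigma_i$ by the same $t\in[1/2,2]$ changes $P$ by at most $CH|t-1|$ in total variation.*

*Proof.* Fix $S$ with $\gamma(A_S)>0$, and let $z_S=\mathbb E[Z\mid A_S]$. Given $A_S$, the vector $\Pi_SZ$ has a log-concave density $f$ in dimension $k=k_S$, by Prékopa's theorem. Multiplication by $t$ is a dilation about the mean followed by translation by $(t-1)\Pi_Sz_S$. We bound the two effects separately.

*Dilation.* Place the mean at the origin. A centered log-concave density satisfies $f(0)\ge e^{-k}\sup f$ (Fradelizi, 1997). For $t\ge1$, therefore,

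$$t^{-k}f(v/t)\ge t^{-k}f(v)^{1/t}f(0)^{1-1/t}\ge e^{-2k(t-1)}f(v).$$

The distance is at most $2k(t-1)$. For $t<1$, apply this to $1/t$. Averaging over $S$ gives a contribution of at most $Cs|t-1|$.

*Translation.* Projection decreases total variation, so it suffices to translate $\gamma$ restricted to $A_S$ by $(t-1)z_S$. The $L^1$ change is at most $|t-1|$ times the total mass of the derivative in direction $z_S$. This mass is

$$\int_{A_S}|\langle z,z_S\rangle|\,d\gamma+\sum_i|\langle b_i,z_S\rangle|\,\nu_{S,i}.\tag{6}$$

Here $\nu_{S,i}$ is the Gaussian surface measure of the facet in $\{\langle b_i,z\rangle=\tau_i\}$, and each facet is assigned to one index.

For a unit vector $e$, Jensen's inequality gives $\mathbb E[|\langle Z,e\rangle|\mid A_S]\le\sqrt{2\log(2/\gamma(A_S))}$. The same bound holds for $|z_S|$. Hence the first terms of (6) sum to at most $CH$.

Let $\Delta_{S,i}$ be the distance from $z_S$ to the $i$th hyperplane, so that $|\langle b_i,z_S\rangle|\le|\tau_i|+\Delta_{S,i}$. Since $\sum_S\nu_{S,i}\le2\varphi(\tau_i)$, the terms $|\tau_i|$ contribute at most $CH$ by (1). Finally, apply the divergence theorem to $z-z_S$ times the Gaussian density:

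$$\sum_i\Delta_{S,i}\nu_{S,i}=\int_{A_S}(m-|z|^2)\,d\gamma+\gamma(A_S)|z_S|^2.$$

The integrals sum to zero over $S$, and the remaining terms sum to at most $CH$. ∎

### A.5 Proof of Theorem 4.1

We may assume $r\ge16H^2$, since otherwise the bound is trivial. Let $w=R\theta\sim\mathcal N(0,I_r/r)$, where $R=|w|$. The variable $\sqrt r(R-1)$ is sub-Gaussian with an absolute constant. Let $P_G$ be the law of $x(Gw)$ given $G$.

If $|t-1|\le1/(2L)$, then (3) and Lemma A.3 show that the law of $x(tZ)$ is within $CH|t-1|$ of $P$. Lemma A.2 also applies to that law, because its proof only uses $\sum_ih(p_i)\le CH$. Moreover, $\Pr(|R-1|>1/(2L))\le CL/\sqrt r$. Averaging over $t=R$ gives

$$\mathbb E\,\mathrm{TV}(P_G,P)\le CH/\sqrt r.\tag{7}$$

The latents of $P_G$ are $\langle a_i',g\rangle$ and $\langle b_i',g\rangle$, where $g\sim\mathcal N(0,I_r)$, $a_i'=G^\top a_i/\sqrt r$ and $b_i'=G^\top b_i/\sqrt r$. We make three adjustments.

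1. Absorb $|a_i'|$ into $\sigma_i$. This does not change the law.
2. Normalize each $b_i'$. Since $|b_i'|$ is distributed as $R$, the expected cost is at most $CH\,\mathbb E\big[|R-1|e^{CL|R-1|}\big]\le CH/\sqrt r$, by (3).
3. Rotate each $b_i'$ to the nearest unit vector orthogonal to $a_i'$. These two vectors are independent and isotropic, so the expected angle is at most $C/\sqrt r$. By (1) and (2), the expected cost is at most $CH/\sqrt r$.

The resulting law satisfies ICIN, has rank at most $r$, and has the original thresholds. Some $G$ attains the expected bound. ∎

## Appendix B: Upper Bounds on the Sample Size

In this appendix $T=H/\varepsilon$. It suffices to obtain error $C\varepsilon$, or $C_\kappa\varepsilon$ in Theorem 5.2, and then rescale $\varepsilon$.

### B.1 A net for the masks

Let $r\le\lceil T^2\rceil$. A law in $\mathcal Z_r(d,s)$ is obtained by masking $\mu+Ug$ with $S(g)=\{i:\langle b_i,g\rangle\ge\tau_i\}$. Here $g\sim\mathcal N(0,I_r)$ and $U\in\mathbb R^{d\times r}$.

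Round each $b_i$ to a $1/T$-net of the sphere. Replace thresholds with $\tau_i^2>2\log(d/\varepsilon)$ by $\pm\infty$, and round the others up to multiples of $1/T$. By (1) and (2), the rounded map $\tilde S$ satisfies $\Pr(\tilde S(g)\ne S(g))\le C\varepsilon$. Since $\log(d/\varepsilon)\le2T$, the family $\mathcal M$ of rounded maps satisfies

$$\log|\mathcal M|\le Cdr\log T.\tag{8}$$

### B.2 Tests for the values

The value parameters admit no finite net in total variation. We use a class of tests in its place.

**Lemma B.1.** *There is a class $\mathcal A$ of sets, of VC dimension at most $Cdr\log T$, such that all $Q,Q'\in\mathcal Z_r(d,s)$ satisfy*

$$\mathrm{TV}(Q,Q')\le\|Q-Q'\|_{\mathcal A}+C\varepsilon,\qquad\text{where }\ \|\nu\|_{\mathcal A}=\sup_{A\in\mathcal A}|\nu(A)|.$$

*Proof.* **A surrogate density.** Put $\zeta=\sqrt{1-T^{-2}}$ and $\tilde g=\zeta g+\xi/T$, with an independent standard Gaussian $\xi$. Mask $\mu+Ug$ with $\tilde S(\tilde g)$. By (2) and Section B.1, this changes $Q$ by at most $C\varepsilon$.

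Fix a support $S$, and let $U_S$ consist of the corresponding rows of $U$. Let $k$ be its rank, $J$ the product of its nonzero singular values, and $\Pi=U_S^+U_S$. The active values lie in $E=\mu_S+\operatorname{range}U_S$ and determine $v=\Pi g=U_S^+(x_S-\mu_S)$.

Given $\Pi g=v$, the vector $\tilde g$ has law $\mathcal N(\zeta v,I-\zeta^2\Pi)$. The joint log-density of $(\Pi g,\tilde g)$ is therefore

$$\psi_k(v,\Pi,y)=k\log T-\tfrac{k+r}2\log2\pi-\tfrac12|v|^2-\tfrac12(y-\zeta v)^\top(I+\zeta^2T^2\Pi)(y-\zeta v).$$

Discard the event that $|v|>T^2$ or $|\tilde g|>T^2$. Since $|v|\le|g|$, its total probability is at most $C\varepsilon$. What remains on support $S$ has density $F/J$ with respect to volume on $E$, where

$$F=\mathbf 1\{|v|\le T^2\}\int_{\tilde S(y)=S,\ |y|\le T^2}e^{\psi_k(v,\Pi,y)}\,dy.$$

On a unit neighborhood of this region, $\psi_k$ and its Lipschitz constant are bounded by $T^C$. Inside the integral, round the entries of $v$ and $\Pi$ to a grid of mesh $T^{-C'}$. Then round the integral, if positive, down to a power of $e^\varepsilon$. For suitable $C'$, the result $\tilde F$ is within a factor $e^{\pm2\varepsilon}$ of $F$. For fixed $S$ and $\tilde S$, it takes values in a fixed set of size at most $T^C$.

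The densities $\tilde F/J$ define a measure $q$ with $\|q-Q\|_1\le C\varepsilon$.

**The tests.** For two such measures $q,q'$, take on each support the set

$$\{x_S\in E:\ x_S\notin E',\ \text{ or }k<k',\ \text{ or }(k=k'\text{ and }\tilde F/J>\tilde F'/J')\}.$$

If $E=E'$, this compares the densities. Otherwise the two measures are mutually singular on this support, and the set has full $q$-measure and zero $q'$-measure. The union over supports is thus the positive set of a Hahn decomposition of $q-q'$. Let $\mathcal A$ consist of these unions. The claimed inequality follows.

**Counting.** Fix two maps in $\mathcal M$ and a point $x$, which determines $S$. Let $B=U_S^\top U_S$, and let $e_j$ be the elementary symmetric polynomials of its eigenvalues. Then $k=\max\{j:e_j\ne0\}$ and $J^2=e_k$. The Cayley–Hamilton theorem on the range of $B$ gives

$$e_kU_S^+=\sum_{j=1}^k(-1)^{j-1}e_{k-j}B^{j-1}U_S^\top .$$

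For each $k$, the entries of $v$ and $\Pi$ are therefore rational functions of $(\mu,U)$ of degree at most $Cr$. The ranks, the conditions $x_S\in E$ and $|v|\le T^2$, the roundings, and the final comparison are all determined by the signs of $T^C$ polynomials. These have degree at most $Cr$ in the $D=2d(r+1)$ variables $(\mu,U,\mu',U')$.

Any $K\ge D$ polynomials of degree at most $\Delta$ in $D$ variables have at most $(8e\Delta K/D)^D$ sign patterns (Goldberg and Jerrum, 1995). If $N\ge D$ points are shattered, then $2^N\le|\mathcal M|^2(T^CN/D)^D$. With (8), this gives $N\le Cdr\log T$. ∎

### B.3 The upper bound in Theorem 5.1

Take $r=\min\{2d,\lceil T^2\rceil\}$, and let $P_n$ be the empirical measure. Choose $\hat P\in\mathcal Z_r(d,s)$ that minimizes $\|\hat P-P_n\|_{\mathcal A}$ to within $\varepsilon$. For every $Q\in\mathcal Z_r(d,s)$, Lemma B.1 and the triangle inequality give

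$$\mathrm{TV}(\hat P,P)\le3\,\mathrm{TV}(Q,P)+2\|P_n-P\|_{\mathcal A}+C\varepsilon .$$

The VC inequality gives $\mathbb E\|P_n-P\|_{\mathcal A}\le C\sqrt{dr\log T/n}$ (Devroye and Lugosi, 2001). By Theorem 4.1, letting $Q$ range over all of $\mathcal Z(d,s)$ costs a further $C\varepsilon$. ∎

### B.4 The upper bound in Theorem 5.2

Round the thresholds as in Section B.1 and the means to multiples of $1/T$. Given $M$, the values have covariance at least $\kappa^{-3}I$, so this costs at most $C_\kappa\varepsilon$. There are at most $(C_\kappa T)^{Cd}$ rounded pairs $(\mu,\tau)$. Fix one, and take $r=\lceil CT^2\rceil$.

The law $P_G$ in (7) is determined by a $2d\times r$ matrix with independent $\mathcal N(0,\Omega)$ columns, where $\Omega$ is the covariance of $((\sigma_iV_i)_i,M)$. Call the law of this matrix $\nu_P$, and let $\nu_0$ be the standard Gaussian law. Since $\Omega\succeq\kappa^{-3}I$ and $\operatorname{tr}\Omega\le2d\kappa^2$, we have $\mathrm{KL}(\nu_P\|\nu_0)\le C_\kappa dr$.

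By (7), the matrices whose associated law is within $\varepsilon$ of $P$ have $\nu_P$-measure at least $1/2$. By data processing, they have $\nu_0$-measure at least $e^{-C_\kappa dr}$. These sets are disjoint for a $3\varepsilon$-separated family of laws $P$, so such a family has at most $e^{C_\kappa dr}$ members.

Thus $\mathcal Z^\kappa(d,s)$ has a $C_\kappa\varepsilon$-cover of size $e^{C_\kappa dr}$. The minimum-distance estimator on this cover needs $C_\kappa dr/\varepsilon^2$ samples. ∎

## Appendix C: Lower Bounds

We write $\mathcal I$ for mutual information.

**Proposition C.1.** *For every sufficiently small $\delta>0$, there is a ZIG law indexed by a random matrix $G$, with support law $\pi_G$, such that:*

1. *it belongs to $\mathcal Z^4(d,s)$ with probability at least $1-C\delta^2$;*
2. *one sample $X$ satisfies $\mathcal I(G;X)\le C\delta^2$;*
3. *every random law $\hat\pi$ with $\mathcal I(G;\hat\pi)\le c\,d\min\{d,H^2/\delta^2\}$ satisfies $\mathbb E\,\mathrm{TV}(\pi_G,\hat\pi)\ge c\delta$.*

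**Consequences.** Take $\delta=K\varepsilon$ with a large absolute constant $K$, and then take $\varepsilon_0$ small.

An estimator with error $\varepsilon$ on $\mathcal Z^4(d,s)$ estimates $\pi_G$ with average error at most $\varepsilon+C\delta^2<c\delta$. Its output carries information at most $Cn\delta^2$ about $G$. Part 3 forces $n\ge c\,dr_*/\varepsilon^2$. This proves the lower bounds in Theorems 5.1 and 5.2.

In Theorem 4.2 we may assume $r\le H^2/\varepsilon^2$. Whenever the random law lies in $\mathcal Z(d,s)$, some element of $\mathcal M$ describes $\pi_G$ to within $C\varepsilon$. This element carries information at most $\log|\mathcal M|$. Part 3 and (8) give $Cdr\log(H/\varepsilon)\ge c\,dr_*$, which proves Theorem 4.2.

The rest of this appendix proves the proposition.

### C.1 Construction

Put

$$m=\lfloor d/4\rfloor,\quad r=\min\{m,\lfloor H^2/(4\delta^2)\rfloor\},\quad\lambda=\frac{\delta\sqrt r}H\le\frac12,\quad p=\bar\Phi(\tau)=\frac s{8d}.$$

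Let $G$ be a $d\times r$ standard Gaussian matrix with rows $g_i$, and put $W=GG^\top/r$. Activate the coordinates at which $\sqrt\lambda\,Gw+\sqrt{1-\lambda}\,\xi$ is at least $\tau$, with $w=R\theta$ as in Section A.5. The values are standard normal and independent of everything else. After standardizing the mask latents, this is a ZIG law for each $G$.

Write $t^2=1-\lambda+\lambda R^2$, $p_R=\bar\Phi(\tau/t)$ and $Y=\sqrt r\,|R^2-1|$. Then $\mathbb Ee^{Y/4}\le C$ and $H|t-1|\le\delta Y$. By (3),

$$d\,h(p_R)\le CHe^{C\delta Y},\qquad\mathbb E(dp_R-dp)^2\le C\delta^2.\tag{9}$$

**Part 1.** Each activation probability is distributed as $p_R$. By Cauchy–Schwarz, (9) and Markov's inequality, their sum exceeds $s$ with probability at most $C\delta^2$.

The mask covariance is at least $I/2$, and each of its diagonal entries is distributed as $t^2$. Some entry exceeds $2$ with probability at most $Cde^{-H/(4\delta)}\le C\delta^2$. Otherwise $\Sigma\succeq I/4$.

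### C.2 Information and a quadratic expansion

Condition on $R$. The probability of a support $S$ given $G$ is then the function $F$ of Lemma A.1. The parameter is $\lambda_R=\lambda R^2/t^2\le2\lambda R^2$, and $B$ is a shifted orthant of measure

$$\alpha=p_R^{|S|}(1-p_R)^{d-|S|}.$$

By (4), we may take $k=0$ and $\ell=2+\log(1/\alpha)$. Since $p_R\le1/2$, binomial moments give

$$\sum_S\alpha\ell^2\le C\big(1+(d\,h(p_R))^2+dp_R\log^2(1/p_R)\big)\le CH^2e^{C\delta Y}.$$

For the last step, the third term is at most the second if $dp_R\ge1$, and at most $\log^2d$ otherwise. Consequently $\mathbb E_R\sum_S\alpha u^2\le C\delta^2$.

**Part 2.** Since $R$ is independent of $G$, Lemma A.1(b) gives

$$\mathcal I(G;X)=\mathcal I(G;S)\le\mathcal I(G;S\mid R)\le C\delta^2.$$

**The expansion.** Put $\Lambda_G(S)=\mathbb E_RF_2$. The same lemma gives

$$\mathbb E\|\pi_G-\mathbb E\pi_G-\Lambda_G\|_1\le C\delta^2.\tag{10}$$

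Given the orthant, the coordinates of $Z$ are independent with means $\chi_R(I_i-p_R)$, where $\chi_R=\varphi(\tau/t)/(p_R(1-p_R))$. Their second moments are affine in $I_i$. On supports of size $k\ge2$, therefore,

$$\Lambda_G(S)=\beta_k\sum_{i<j}W_{ij}I_iI_j+\text{an affine function of }(I_i)_i,\qquad\beta_k=\mathbb E_R\big[\lambda_R\chi_R^2\,p_R^k(1-p_R)^{d-k}\big].$$

By (9) and Chebyshev's inequality, with probability at least $c$ we have both $|R^2-1|\le1/2$ and $p/2\le p_R\le2p$. On this event $\lambda_R\ge\lambda/3$, and $\chi_R^2\ge cL$ by the Mills ratio bound. Also $dp_R\ge s/16$ and $p_R\le1/4$, so $N\sim\operatorname{Bin}(d,p_R)$ satisfies $\mathbb E[N;\,2\le N\le d/2]\ge cs$. Hence

$$\sum_{2\le k\le d/2}\binom dk k\beta_k\ge c\lambda H.\tag{11}$$

### C.3 Separation

For a symmetric matrix $\Delta$, define

$$\|\Delta\|_\square=\mathbb E|\Delta_{ij}-\Delta_{i'j}-\Delta_{ij'}+\Delta_{i'j'}|,$$

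where $i,i',j,j'$ are uniformly random distinct indices.

Generate a uniform support of size $k\le d/2$ by drawing $k$ disjoint ordered pairs and choosing one member of each by a fair sign. For any two matrices $G,G'$, the difference $\Lambda_G-\Lambda_{G'}$ is a polynomial of degree two in these signs. Its $\binom k2$ quadratic coefficients are $\beta_k/4$ times the corresponding four-term differences of $W-W'$.

Bonami's inequality implies $\|f\|_2\le9\|f\|_1$ for such polynomials (O'Donnell, 2014). By Parseval and Cauchy–Schwarz, the average of $|\Lambda_G-\Lambda_{G'}|$ over supports of size $k$ is thus at least $ck\beta_k\|W-W'\|_\square$. With (11),

$$\|\Lambda_G-\Lambda_{G'}\|_1\ge c\lambda H\,\|W-W'\|_\square.\tag{12}$$

### C.4 Proof of part 3

With a suitable constant in the hypothesis, $\mathcal I(G;\hat\pi)\le mr$. Let $G'$ be a conditionally independent copy of $G$ given $\hat\pi$. Then $\mathcal I(G;G')\le mr$.

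Fix $m+r$ disjoint pairs of indices. Use the vectors $(g_i-g_{i'})/\sqrt2$ as the rows of matrices $A\in\mathbb R^{m\times r}$ and $B\in\mathbb R^{r\times r}$. These are independent standard Gaussian matrices. Form $A',B'$ from $G'$ in the same way, and let $D$ be the average expected absolute entry of $AB^\top-A'B'^\top$.

A real variable with mean absolute value $a$ has differential entropy at most $\log(2ea)$. Apply this to the entries of the difference, and compute the entropy of $AB^\top$ given $B$. We obtain

$$mr\ge\mathcal I(AB^\top;G'\mid B)\ge m\Big(\frac r2\log(2\pi e)+\mathbb E\log|\det B|\Big)-mr\log(2eD).$$

Now

$$\mathbb E\log|\det B|=\frac12\sum_{j=1}^r\mathbb E\log\chi_j^2\ge\frac r2\log r-Cr,$$

where $\chi_j^2$ denotes a chi-square variable with $j$ degrees of freedom. Hence $D\ge c\sqrt r$.

The entries of $2AB^\top/r$ are four-term differences of $W$. Averaging over the choice of pairs gives $\mathbb E\|W-W'\|_\square\ge c/\sqrt r$. By (10) and (12),

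$$4\,\mathbb E\,\mathrm{TV}(\pi_G,\hat\pi)\ge\mathbb E\|\pi_G-\pi_{G'}\|_1\ge c\delta-C\delta^2.$$

This proves part 3 for small $\delta$. ∎

## Appendix D: Analysis of the Polynomial-Time Estimator

Here $T,\eta,\delta$ are as in Section 5.3, and $\Sigma^*$ is the true correlation matrix. We choose $A_1$, then $A_2$, and finally $C_\kappa$, each sufficiently large.

### D.1 Marginals and moments

**Marginals.** By ICIN, the nonzero values of coordinate $i$ have law $\mathcal N(\mu_i,\sigma_i^2)$. Take $Cd\log(d/\varepsilon)/\delta^3$ samples. By Chernoff bounds, with probability at least $1-\varepsilon/3$, all discarded coordinates have $p_i\le2\delta/d$, and all retained ones satisfy

$$(1-2\delta)p_i\le\hat p_i\le p_i,\qquad|\hat\mu_i-\mu_i|\le\delta\sigma_i,\qquad|\hat\sigma_i-\sigma_i|\le\delta\sigma_i.$$

Condition on this event. The retained thresholds satisfy $\hat\tau_i^2\le2\log(2d/\delta)\le T$.

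Let $P^\circ$ have the estimated marginals and correlation matrix $\Sigma^*$. With shared latents, its support is contained in that of $P$, and the two differ with probability at most $2\delta(s+1)$. Given $M$, the vector $V_S$ is Gaussian with covariance at least $I/\kappa$ and trace at most $|S|$. Changing its locations and scales therefore costs at most

$$C\delta\sqrt\kappa\,\big(\sqrt{|S|}+|\mathbb E[V_S\mid M]|\big).$$

Since $\mathbb E|V_S|^2\le s$, we get $\mathrm{TV}(P,P^\circ)\le\delta T$.

**Moments.** Under $P^\circ$ we have $\|Y\|_1\le|S|(1+\max_i|V_i|)$. Splitting at $\max_i|V_i|=C\sqrt{\log(ed)}$ gives $\mathbb E\|Y\|_1^4\le T^4$.

Consider $u^\top(\hat\Gamma-\Gamma(\Sigma^*))v$ for sign vectors $u,v$. Truncation contributes a bias of at most $T^4\sqrt\delta$, and replacing $P$ by $P^\circ$ contributes at most $2T\sqrt\delta$. With $d/\delta^2$ samples, Hoeffding's inequality bounds the expected maximal fluctuation over all $u,v$ by $C\sqrt\delta$.

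Grothendieck's inequality states that $|\sum E_{ij}\langle x_i,y_j\rangle|\le C\max_{u,v}|u^\top Ev|$ for any matrix $E$ and unit vectors $x_i,y_j$. Applying it to each block gives

$$\mathbb E\sup_{\Sigma\in\mathcal K}\big|\langle\omega\circ(\hat\Gamma-\Gamma(\Sigma^*)),\Sigma-\Sigma^*\rangle\big|\le CT^4\sqrt\delta\le\eta^4.\tag{13}$$

### D.2 The iteration

Let $g_j=\omega\circ(\Gamma(\Sigma_j)-\hat\Gamma)$. As in Zinkevich (2003), projection gives

$$2\beta\langle g_j,\Sigma_j-\Sigma^*\rangle\le\|\Sigma_j-\Sigma^*\|_F^2-\|\Sigma_{j+1}-\Sigma^*\|_F^2+\beta^2\|g_j\|_F^2.$$

Here $\|g_j\|_F\le4d/\sqrt\delta$, and $\mathcal K$ has diameter at most $4d$. Take $\beta=c\eta^4\delta/d^2$ and run $Cd^2/(\beta\eta^4)$ steps. The average of $\langle g_j,\Sigma_j-\Sigma^*\rangle$ is then at most $\eta^4$.

Each step requires bivariate Gaussian integrals and a semidefinite program. Inverse-polynomial accuracy suffices for the displayed bound, so the running time is polynomial. By (13), the output satisfies

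$$\mathbb E\Psi(\hat\Sigma)\le2\eta^4,\qquad\Psi(\Sigma):=\langle\omega\circ(\Gamma(\Sigma)-\Gamma(\Sigma^*)),\Sigma-\Sigma^*\rangle.\tag{14}$$

### D.3 Approximate monotonicity

For a pair $i\ne j$, write $x=\operatorname{corr}(M_i,M_j)$, $y_{ij}=\operatorname{corr}(V_i,M_j)$ and $z=\operatorname{corr}(V_i,V_j)$. Let $q(x)=\mathbb EI_iI_j$ and $J_{ij}(x)=-\partial q/\partial\hat\tau_j$. Primes denote derivatives in $x$.

By Plackett's identity, $q'$ is the bivariate normal density at $(\hat\tau_i,\hat\tau_j)$. Gaussian integration by parts gives the attenuation relations of Faust et al. in the form

$$\mathbb E[V_iI_iI_j]=J_{ij}y_{ij},\qquad\mathbb E[V_iV_jI_iI_j]=qz+q'y_{ij}y_{ji}.$$

On $\mathcal K$ we have $|x|\le1-1/\kappa$. There is $K=T^C\ge s^2$, with exponent independent of $A_1,A_2$, such that

$$q'\le K\min(J_{ij},q),\qquad J_{ij}\le Kq,\qquad|J_{ij}'|+|q''|\le Kq'.\tag{15}$$

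Indeed, within distance one of the thresholds, the logarithmic derivatives of $q'$ and $J_{ij}$ are bounded by a fixed power of $T$. The first two bounds follow because $J_{ij}$ is the upper-tail integral of $q'$ in $\hat\tau_i$, and $q$ is that of $J_{ij}$ in $\hat\tau_j$. The third uses $J_{ij}'=-\partial q'/\partial\hat\tau_j$.

Let $\Delta$ denote the difference between a quantity at $\Sigma$ and at $\Sigma^*$. Put

$$D_1=\sum_{i<j}|\Delta q|,\qquad D_2=\sum_{i\ne j}J_{ij}^*|\Delta y_{ij}|,\qquad D_3=\sum_{i<j}q^*|\Delta z|.$$

We have $\sum q^*\le s^2$. By (15), also $|\Delta J_{ij}|+|\Delta q'|\le K|\Delta q|$ and $|\Delta q|\le K|\Delta x|(q^*+|\Delta q|)$. Cauchy–Schwarz now gives

$$\sum\Delta q\,\Delta x\ge\frac{D_1^2}{K(s^2+D_1)},\qquad\sum\Delta(J_{ij}y_{ij})\,\Delta y_{ij}\ge\frac{D_2^2}{2K^2}-4KD_1,$$

$$\sum\Delta(qz+q'y_{ij}y_{ji})\,\Delta z\ge\frac{D_3^2}K-4K(D_1+D_2).$$

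Set $N=8K^2$ and $E=\min(D_1,D_1^2)+\eta^2D_2^2+\eta^3D_3^2$. For $\eta\le1/(2N^2)$, the weighted sum of these inequalities gives

$$\frac\Psi2\ge\frac EN-N(\eta^2D_1+\eta^3D_2)\ge\frac E{2N}-\eta^4N^3.$$

The last step uses $2ab\le a^2+b^2$, except that for $D_1>1$ the term in $D_1$ is absorbed directly. With (14),

$$\mathbb E\big[\min(D_1,D_1^2)+D_2^2+D_3^2\big]\le4\eta N^4.\tag{16}$$

### D.4 From pairs to the whole law

Let $F$ be a function of $X$ with $|F|\le1$. Move along the segment from $\Sigma^*$ to $\hat\Sigma$. The derivative of the latent density in an off-diagonal correlation equals its mixed second derivative in the two corresponding variables.

The function $F$ depends on $M_j$ only through $I_j$, and it does not depend on $V_i$ where $I_i=0$. Also, conditional covariances of the latents are at least $I/\kappa$. Integrating first over the two differentiated variables therefore gives

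$$|\partial_x\mathbb EF|\le4q',\qquad|\partial_{y_{ij}}\mathbb EF|\le2\sqrt\kappa\,J_{ij},\qquad|\partial_z\mathbb EF|\le2\kappa q.$$

Along the segment, $q\le q^*+|\Delta q|$ and $J_{ij}\le J_{ij}^*+K|\Delta q|$, while $q'|\Delta x|$ integrates to $|\Delta q|$. Hence

$$\mathrm{TV}(\hat P,P^\circ)\le\min\{1,\ C\kappa(KD_1+D_2+D_3)\}.$$

By (16), the expectation is at most $C\kappa KN^2\sqrt\eta$, which is below $\varepsilon/3$ for large $A_1$. Adding $\mathrm{TV}(P,P^\circ)\le\varepsilon/3$ and the failure probability from Section D.1 proves Theorem 5.3. ∎
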